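# The Error Probability of Sparsity Pattern Recovery for an Arbitrary Sensing Matrix at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax error probability of sparsity pattern recovery in Gaussian noise is characterized for every real sensing matrix, up to constant factors and an arbitrarily small change in the sparsity rate and the signal-to-noise ratio. Each index belongs to the support independently with a fixed probability. The non-zero entries are independent, bounded away from zero, and have bounded but unknown densities. Nothing is assumed about the matrix. The upper and lower bounds involve the same quantity, a sum over the columns of a Gaussian function of their distance from the span of a random set of columns. This quantity also characterizes the expected number of misclassified indices. For every sequence of matrices, the regions of exact and approximate recovery are thereby determined up to their boundaries. As an application, a sharp threshold is derived for deterministic tight frames with bounded redundancy, equal column norms and polynomially small coherence. The decoder is exhaustive, and the constants are not optimized.

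**Keywords:** *Sparsity Pattern Recovery, Arbitrary Sensing Matrix, Information-Theoretic Limits, Minimax Error Probability, Tight Frames.*

## 1. Introduction

A sparse vector $x\in\mathbb R^M$ is observed through

$$y=Ax+n,\qquad n\sim\mathcal N(0,\sigma^2 \mathrm I_N), \tag{1}$$

where the known matrix $A\in\mathbb R^{N\times M}$ has columns $a_1,\dots,a_M$. The task is to find the support

$$S=\{j : x_j\ne0\}, \tag{2}$$

given that the $k=|S|$ non-zero entries have magnitude at least $x_{\min}$.

Shaeiri, Karami and Aghagolzadeh [1] considered Gaussian matrices with $k$ proportional to $M$. Their aim was to bring the upper bound on the error probability close to its true value, and the sufficient condition they give allows $N/k$ to be close to one. They named arbitrary sensing matrices as the next step.

This paper addresses both aims together. For a given matrix, how small can the error probability be? For random supports of linear size and independent amplitudes with bounded densities, the minimax answer is governed by

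$$\Xi=\sum_{j\notin Z}\exp\Big(-\frac{x_{\min}^2}{8\sigma^2}\,\operatorname{dist}\big(a_j,\operatorname{span}\{a_i:i\in Z\}\big)^2\Big), \tag{3}$$

where $Z$ is a random set with nearly the same density as $S$. The error probability behaves as $\mathbb E\min(1,\Xi)$, and the expected number of misclassified indices behaves as $\mathbb E\,\Xi$. Both statements hold up to constant factors and an arbitrarily small change in the density and the exponent.

The bounds hold in every dimension and at every noise level. The matrix may be deterministic, coherent or rank deficient, and $N$ may be smaller than $2k$. Sampling $\Xi$ requires only one orthogonal projection.

## 2. Relation to previous works

Most information-theoretic results concern random matrices. Necessary and sufficient conditions for such ensembles were derived by Wainwright [2], Akçakaya and Tarokh [3], Fletcher *et al.* [4], Wang *et al.* [5], and Ndaoud and Tsybakov [6]. For continuous amplitudes, Wu and Verdú [7] located the transition for stable estimation at $N\approx k$. Tulino *et al.* [8] studied free random matrices by the replica method.

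For fixed matrices, sharp results have needed structure. Butucea *et al.* [9] found the minimax Hamming risk for the identity matrix. Jin *et al.* [10] found its exponent for nearly sparse Gram matrices and a polynomially small sparsity rate. For incoherent tight frames and random supports, the guarantees of Candès and Plan [11] and Tropp [12] reach $k$ of order $N/\log M$. Recent results on basis pursuit reach linear sparsity for subsampled unitary matrices [13] and attain the Gaussian $\ell_1$ phase transition for certain deterministic frames [14]. That transition lies strictly below $k=N$ when $N/M<1$. Chandrasekaran *et al.* [15] allow any matrix with a random support, but study efficient prediction.

To our knowledge, no earlier result gives the sharp recovery threshold for every matrix. The price of this generality is randomness in the signal, whereas [1–4] allow a fixed signal.

Several ingredients come from elsewhere. Our pairwise comparison is a penalized form of that of Gao *et al.* [16], and the comparisons are combined as in Birgé [17]. Lemma 1 uses the perceptron argument [18]. Lemma 2 hides a set inside a random set, as in work on thresholds [19], and uses a rank bound in the spirit of [20]. Lemma 3 is a quantitative relative of the noiseless rank argument in [12]. Weight distributions of binary codes have been bounded through erasure performance in [21]. The decorrelation step in our converse is a Gaussian form of pinning [22].

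Section 3 fixes the model, and Section 4 states the results. Section 5 contains the proofs, Section 6 gives examples, and Section 7 concludes.

## 3. Definitions and assumptions

Fix $\rho\in(0,1)$, $K>0$ and $0<\varepsilon<\min(\rho,1-\rho)$. Unless stated otherwise, constants depend only on these three numbers. Put $\gamma=x_{\min}^2/\sigma^2$. Logarithms are natural, and $n$ is independent of $x$.

*Regime of sparsity*: An $r$-random set contains each index independently with probability $r$. In the *independent model*, $S$ is a $\rho$-random subset of $\{1,\dots,M\}$. In the *fixed-size model*, $S$ is uniform among the sets of a given size $k\le\rho M$.

*Amplitudes*: An amplitude law is *admissible* if, given $S$, the entries $x_j$, $j\in S$, are independent, satisfy $|x_j|\ge x_{\min}$, and have densities at most $K/x_{\min}$. Their laws may depend on $j$, $S$ and $A$. No upper bound or moment condition is imposed.

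The density bound excludes adversarial amplitudes. If $N<2k$ and $A$ is in general position, any two disjoint $k$-sets support signals with the same image $Ax$.

*Error metrics*: In the independent model, define

$$P_e^*=\inf_{\hat S}\sup\ \mathbb P(\hat S\ne S),\qquad H^*=\inf_{\hat S}\sup\ \mathbb E|\hat S\triangle S|. \tag{4}$$

The infima are over all decoders, and the suprema are over admissible laws.

*Projections and distances*: Let $\Pi_Z^\perp$ project onto the orthogonal complement of the columns indexed by $Z$, and put

$$d_j(Z)=\|\Pi^\perp_{Z\setminus\{j\}}a_j\|.$$

This distance decreases as $Z$ grows. If $j\in Z$ and $d_j(Z)>0$, the *dual vector* of $j$ in $Z$ is $b_j=\Pi^\perp_{Z\setminus\{j\}}a_j/d_j(Z)^2$. It satisfies

$$\|b_j\|=1/d_j(Z),\qquad \langle b_j,a_i\rangle=\mathbf 1_{i=j}\quad(i\in Z). \tag{5}$$

*The error sum*: For an $r$-random set $Z$, let

$$\Xi(r,s)=\sum_{j\notin Z}e^{-s\,d_j(Z)^2/8},\qquad \Xi_\pm=\Xi\big(\rho\pm\varepsilon,\,(1\mp\varepsilon)\gamma\big). \tag{6}$$

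## 4. Main result

Suppose that the status of every index except $j$ is disclosed. The other amplitudes remain unknown and may be huge, so only the part of $a_j$ orthogonal to their columns is useful. The test of index $j$ then fails with probability roughly $\exp(-\gamma d_j(S)^2/8)$.

We show that these single-index failures control the entire risk. The difficulty is that exponentially many wrong supports may be linearly dependent with the true one, and a fixed matrix supplies no randomness with which to exclude them.

### 4.1. Error events

For two sets $T,T'$ and a constant $\lambda>0$, let

$$L(T\,|\,T')=\lambda|T|+\sigma^{-2}\min\big\{\|y-Az\|^2:\ \operatorname{supp}z\subseteq T,\ |z_j|\ge x_{\min}\text{ on }T\setminus T'\big\}.$$

Say that $T$ *beats* $T'$ if $L(T\,|\,T')<L(T'\,|\,T)$. Let $\operatorname{rad}(T)$ be the largest value of $|T\triangle T'|$ over the sets $T'$ that $T$ does not beat, including $T$ itself. The decoder returns a set $\hat S$ of smallest radius. It uses neither $|S|$ nor the amplitude law.

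Two sets cannot beat each other, so

$$|\hat S\triangle S|\le\max\{\operatorname{rad}(\hat S),\operatorname{rad}(S)\}=\operatorname{rad}(S). \tag{7}$$

It is therefore enough to bound the probability that $S$ fails to beat a set at each given distance.

### 4.2. Results

*Theorem 1*- There are constants $\lambda$ and $C$, depending only on $(\rho,\varepsilon,K)$, with the following property. For all $N,M,\sigma,x_{\min}$, every $A\in\mathbb R^{N\times M}$ and every admissible law, in either support model,

$$\mathbb P(\hat S\ne S)\le C\,\mathbb E\min(1,\Xi_+),\qquad \mathbb E|\hat S\triangle S|\le C\,\mathbb E\,\Xi_+ . \tag{8}$$

*Theorem 2*- There is a constant $c>0$, depending only on $(\rho,\varepsilon,K)$, such that for all $N,M,\sigma,x_{\min}$ and every $A$, in the independent model,

$$P_e^*\ge c\,\mathbb E\min(1,\Xi_-),\qquad H^*\ge c\,\mathbb E\,\Xi_- . \tag{9}$$

If $\Xi_-\to\infty$ in probability along a sequence of problems, then $P_e^*\to1$, even for decoders that are told $|S|$.

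*Corollary 1*- Take any sequence of matrices and positive numbers $\gamma_M$, and let $\gamma=s\gamma_M$. In $(0,1)\times(0,\infty)$, the regions

$$\{(\rho,s):P_e^*\to0\}\quad\text{and}\quad\{(\rho,s):\Xi(\rho,s\gamma_M)\to0\text{ in probability}\}$$

have the same interior. So do the regions defined by $H^*=o(M)$ and by $\mathbb E\,\Xi(\rho,s\gamma_M)=o(M)$.

Indeed, for small $\varepsilon$, theorem 1 puts each interior point of the second region in the first. Theorem 2, applied at $(\rho+\varepsilon,s/(1+\varepsilon))$, gives the reverse implication.

*Theorem 3*- Consider a sequence of matrices with $M\to\infty$ and

$$AA^T=M\,\mathrm I_N,\qquad \|a_j\|^2=N,\qquad |\langle a_i,a_j\rangle|\le M^{1-\alpha}\quad(i\ne j), \tag{10}$$

where $\alpha>0$ is fixed. Suppose that $N/M\to\delta\in(0,1]$ and $\gamma M/\log M\to g\in(0,\infty]$. Put

$$\delta^*=\rho+\frac{8(1-\rho)}{g}. \tag{11}$$

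If $\delta>\delta^*$, the decoder of theorem 1 with small $\varepsilon$ has vanishing error probability, in both support models and uniformly over admissible laws. If $g<\infty$ and $\delta<\delta^*$, then $P_e^*\to1$, even if $|S|$ is disclosed.

*Remark*: Theorem 1 also covers a fixed signal if the matrix is slightly randomized. Permute the columns uniformly and multiply them by independent gains uniform on $[1,1+t]$. This turns any fixed $x$ with at most $\rho M$ non-zero entries, all of magnitude at least $x_{\min}$, into a mixture of admissible fixed-size signals with $K=1/t$.

## 5. Proofs

In Sections 5.1 and 5.2 we replace $A$ by $\sqrt\gamma A$ and rescale $x$ and $y$, so that $x_{\min}=\sigma=1$.

### 5.1. Proof of theorem 1

Set

$$\eta=\frac\varepsilon6,\qquad \kappa=\frac{1-\varepsilon}8,\qquad \kappa_1=\frac{\kappa}{(1-\eta)^2},\qquad \kappa_2=\frac{\kappa}{(1-\eta)^4}\le\frac{1-2\eta}8 .$$

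The function $F(Z)=\sum_{j\in Z}e^{-\kappa d_j(Z)^2}$ increases with $Z$. Let $B$ be an independent $\varepsilon$-random set. Define $f(S)$ as the least $t\ge0$ for which $\mathbb P_B(F(S\cup B)>t)\le\varepsilon/4$.

For a pair of sets $S,T$, write

$$I=S\cap T,\quad U=S\setminus T,\quad W=T\setminus S,\quad X=U\cup W,$$

and let $u=|U|$, $w=|W|$ and $m=u+w\ge1$. Their separation is

$$\Delta(I,X)=\min\{\|Av\|:\ \operatorname{supp}v\subseteq I\cup X,\ |v_j|\ge1\text{ on }X\}.$$

The minimum exists because the constraint set is a finite union of polyhedra.

Call a pair of disjoint sets $(I,Y)$ *$m$-regular* if some $Y'\subseteq Y$ satisfies

$$|Y\setminus Y'|\le\frac{5m}\eta,\qquad \sum_{j\in Y'}e^{-\kappa_1d_j(I\cup Y)^2}\le m. \tag{12}$$

The first lemma counts competitors inside a regular pair, with no factor depending on $M$.

*Lemma 1*. There is $C_1=C_1(\varepsilon)$ such that every $m$-regular pair satisfies

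$$\sum_{X\subseteq Y,\ |X|=m}e^{-\kappa_2\Delta(I,X)^2}\le C_1^m\min\{1,F(I\cup Y)\}. \tag{13}$$

*Proof*. Distances $d_j$ and dual vectors $b_j$ refer to $I\cup Y$. Define $R_0$ by $\exp(-\kappa_2\eta^2R_0^2)=1/4$. Let $Y_1\subseteq Y$ be any set on which $d_j\ge R_0$, and put $\Phi=\sum_{j\in Y_1}e^{-\kappa_1d_j^2}$.

Given $X$, let $z=Av$ attain $\Delta(I,X)$. For $j\in Y_1$, we have $\langle b_j,z\rangle=v_j$. This is zero off $X$ and has magnitude at least one on $X$.

We encode $X\cap Y_1$. Start with $\hat z=0$ and no marked indices, and repeat the following steps.

1. If an unmarked $j\in Y_1$ has $|\langle b_j,\hat z\rangle|>\eta$, take the first such index and record the bit $\mathbf 1_{j\in X}$. If $j\in X$, mark it. Otherwise add $s\eta d_j^2b_j$ to $\hat z$, where $s=-\operatorname{sign}\langle b_j,\hat z\rangle$.
2. If step 1 does not apply and $X\cap Y_1$ has an unmarked element, take the first one, $j$. Record $j$ and $s=\operatorname{sign}v_j$, mark $j$, and add $s(1-\eta)d_j^2b_j$ to $\hat z$.
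3. If neither step applies, stop.

Each update adds $s\tau d_j^2b_j$, where $\tau\in\{\eta,1-\eta\}$ and $s\langle b_j,z-\hat z\rangle\ge\tau$. By (5), it lowers $\|z-\hat z\|^2$ by at least $\tau^2d_j^2$. Hence the procedure stops.

Let $\nu$ be the number of zero bits, and let $J$ be the set recorded in step 2. Then

$$\Delta(I,X)^2\ge\nu\eta^2R_0^2+(1-\eta)^2\sum_{j\in J}d_j^2,$$

and so

$$e^{-\kappa_2\Delta(I,X)^2}\le4^{-\nu}\prod_{j\in J}e^{-\kappa_1d_j^2}.$$

Step 2 uses the elements of $J$ in increasing order. The bit string and the signed set $J$ therefore determine the whole run, and hence $X\cap Y_1$.

Each string has at most $m$ ones, so the sum of $4^{-\nu}$ over strings is at most $4^m\sum_{\ell\ge0}2^\ell4^{-\ell}=2\cdot4^m$. The sum of the products over signed sets is at most $e^{2\Phi}$. Thus the left side of (13) is at most

$$2^{|Y\setminus Y_1|}\cdot2\cdot4^m e^{2\Phi}. \tag{14}$$

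If $Y_1=Y$, then $J$ is non-empty, and $e^{2\Phi}$ can be replaced by $e^{2\Phi}-1$.

If $F(I\cup Y)\le e^{-\kappa R_0^2}$, take $Y_1=Y$. Then $\Phi\le F(I\cup Y)\le1$ and $e^{2\Phi}-1\le7\Phi$, which gives (13).

Otherwise the minimum in (13) is bounded below by a constant. Take $Y_1=\{j\in Y':d_j\ge R_0\}$. By (12), $\Phi\le m$ and $|Y\setminus Y_1|\le(5/\eta+e^{\kappa_1R_0^2})m$. Now (14) gives (13). ∎

The next lemma places each competitor inside a regular pair at a constant cost per index.

*Lemma 2*. Suppose that $m\ge f(S)$, and let $Y$ be an $(\varepsilon/2)$-random subset of the complement of $I$. Then

$$\mathbb P\big(X\subseteq Y\text{ and }(I,Y)\text{ is }m\text{-regular}\big)\ge\tfrac12(\varepsilon/2)^m .$$

*Proof*. Condition on $X\subseteq Y$. We may then write $Y=X\cup Y_0$, where $Y_0$ is a $\frac12$-random subset of $B_0=B\setminus(S\cup T)$. Fix $B$, and put $\ell_j=d_j(S\cup B)$. Call $j\in B_0$ *damaged* if

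$$d_j(S\cup T\cup Y_0)<(1-\eta)\ell_j .$$

Let $J$ be the set of damaged indices outside $Y_0$. We claim that $|J|\le m/\eta$.

For $j\in J$, write $a_j=g_j+h_j+r_j$. Here $g_j$ is spanned by the columns in $S\cup Y_0$, $h_j$ is spanned by those in $W$, and $\|r_j\|<(1-\eta)\ell_j$. For $i\in J$, the dual vector $b_i$ in $S\cup B$ is orthogonal to every $g_j$. Hence

$$\mathbf 1_{i=j}=\langle \ell_ib_i,h_j/\ell_j\rangle+\langle \ell_ib_i,r_j/\ell_j\rangle\qquad(i,j\in J).$$

In matrix form, this reads $\mathrm I=\Gamma+V_1^TV_2$. The rank of $\Gamma$ is at most $m$, the columns of $V_1$ have norm one, and those of $V_2$ have norm at most $1-\eta$. If $P$ is the orthogonal projection onto $\ker\Gamma$, then

$$|J|-m\le\operatorname{tr}P=\operatorname{tr}(V_1^TV_2P)\le\|V_1\|_F\|V_2\|_F\le(1-\eta)|J|.$$

This proves the claim.

Whether $j$ is damaged does not depend on whether $j\in Y_0$. The expected number of damaged indices inside $Y_0$ therefore equals the expected number outside, and is at most $m/\eta$. With probability at least $3/4$, there are at most $4m/\eta$ of them.

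Also, $F(S\cup B)\le m$ with probability at least $3/4$. When both events occur, the undamaged part of $Y_0$ serves as $Y'$ in (12). ∎

The third lemma is the only place where the amplitude densities are used.

*Lemma 3*. Let $C_2=16K\sqrt{\pi/(\eta\varepsilon)}$, $R\ge C_2$ and $D=32e^{\kappa R^2}/\varepsilon$. If $m\ge Df(S)$ and $w-u\le\varepsilon m/8$, then

$$\mathbb E\big[e^{-\eta\|\Pi_T^\perp Ax\|^2/8}\mid S\big]\le2^{m/2}(C_2/R)^{\varepsilon m/16}.$$

*Proof*. Since $|B\cap W|\le w$ has mean $\varepsilon w$, it is at least $\varepsilon w/2$ with probability at least $\varepsilon/2$. By the definition of $f$, we can fix $B$ such that

$$|B\cap W|\ge\varepsilon w/2,\qquad F(S\cup B)\le m/D.$$

Let $U_1=\{j\in U:d_j(S\cup B)\ge R\}$. Then $|U\setminus U_1|\le\varepsilon m/32$.

For $t\in\mathbb R^{U_1}$, put $h_t=\sum_{j\in U_1}t_jb_j$, with dual vectors taken in $S\cup B$. This vector is orthogonal to the columns in $I\cup(W\cap B)$, and $\langle h_t,Ax\rangle=\langle t,x_{U_1}\rangle$.

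Require also that $h_t$ be orthogonal to the columns in $W\setminus B$. Since $w\le(1/2+\varepsilon/16)m$, this leaves a space of vectors $t$ of dimension at least

$$u-\frac{\varepsilon m}{32}-\Big(1-\frac\varepsilon2\Big)w\ge\frac{3\varepsilon m}{32}.$$

On that space, the quadratic form $\|h_t\|^2$ has trace at most $m/R^2$. At most $\varepsilon m/32$ of its eigenvalues exceed $32/(\varepsilon R^2)$. Hence there is a subspace of dimension $r\ge\varepsilon m/16$ on which $h_t$ is orthogonal to all columns in $T$ and $\|h_t\|^2\le32\|t\|^2/(\varepsilon R^2)$.

Let the columns of $V$ be an orthonormal basis of this subspace. Taking $t=VV^Tx_{U_1}$ and applying the Cauchy–Schwarz inequality gives

$$\|\Pi_T^\perp Ax\|^2\ge\frac{\varepsilon R^2}{32}\|V^Tx_{U_1}\|^2 .$$

By the Cauchy–Binet formula, some $r\times r$ minor of $V$ has magnitude at least $2^{-m/2}$. Conditioning on the coordinates outside this minor shows that $V^Tx_{U_1}$ has density at most $2^{m/2}K^r$. A Gaussian integral now bounds the expectation by $2^{m/2}(C_2/R)^r$. ∎

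*A single comparison*. Choosing the true amplitudes on $U$ and optimizing over $I$ gives $L(S\,|\,T)\le\lambda|S|+\|\Pi_I^\perp n\|^2$. Let $z$ attain $L(T\,|\,S)$, and put $h=\Pi_I^\perp A(x-z)$. Then

$$\|h\|\ge\max\{\Delta(I,X),\|\Pi_T^\perp Ax\|\}.$$

If $S$ does not beat $T$, then $\|h\|^2+2\langle h,n\rangle+\lambda(w-u)\le0$.

The vector $h$ lies in the span of $\{\Pi_I^\perp a_j:j\in X\}$, a fixed space of dimension at most $m$. Let $n'$ be the projection of $n$ onto it. Since $2|\langle h,n\rangle|\le\|h\|^2/2+2\|n'\|^2$, we obtain

$$\|n'\|^2\ge\|h\|^2/4+\lambda(w-u)/2 .$$

We have $\mathbb E e^{(1-\eta)\|n'\|^2/2}\le\eta^{-m/2}$. Markov's inequality, applied for each $x$, shows that the probability that $S$ does not beat $T$, given $S$, is at most

$$\eta^{-m/2}e^{-\kappa_2\Delta(I,X)^2}\cdot\Big\{e^{-(1-\eta)\lambda(w-u)/4}\,\mathbb E\big[e^{-\eta\|\Pi_T^\perp Ax\|^2/8}\mid S\big]\Big\}. \tag{15}$$

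Put $\omega=\rho/(1-\rho)$ and $\zeta=\varepsilon\sqrt\eta/(4(1+\omega)C_1)$. Choose first $\lambda$ and then $R\ge C_2$ so that

$$e^{-(1-\eta)\lambda\varepsilon/32}\le\zeta,\qquad \sqrt2\,e^{\lambda/4}(C_2/R)^{\varepsilon/16}\le\zeta .$$

Take $D$ as in lemma 3. Whenever $m\ge Df(S)$, the braces in (15) are at most $\zeta^m$. This follows from the first choice if $w-u>\varepsilon m/8$, and from the second choice and lemma 3 otherwise.

*Summing over competitors*. In both support models, disjoint sets $I,U$ with $|U|=u$ satisfy

$$\mathbb P(S=I\cup U)\le\omega^u\mu_u(I).$$

In the independent model, $\mu_u$ is the $\rho$-random law. In the fixed-size model, it is the uniform law on $(k-u)$-sets, and terms with $u>k$ are absent.

A $\rho$-random set has at least $\lfloor\rho M\rfloor$ elements with probability at least $1/2$. Thus the mean of a non-negative increasing function under $\mu_u$ is at most twice its mean under the $\rho$-random law.

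Let $Z$ be $(\rho+\varepsilon)$-random, and put $\beta=\mathbb E\min\{1,F(Z)\}$. Let $p_m$ be the probability that $m\ge Df(S)$ and that $S$ fails to beat some set at distance $m$. We index the pairs $(S,T)$ by $(I,X,U)$ and apply (15), lemma 2 and lemma 1 in turn:

$$\begin{aligned}p_m&\le\Big(\frac{\zeta}{\sqrt\eta}\Big)^m\,2\Big(\frac2\varepsilon\Big)^m\sum_u\binom mu\omega^u\ \mathbb E_{I\sim\mu_u,\,Y}\Big[\mathbf 1_{(I,Y)\ m\text{-regular}}\sum_{X\subseteq Y,\,|X|=m}e^{-\kappa_2\Delta(I,X)^2}\Big]\\&\le4\Big(\frac{2\zeta(1+\omega)C_1}{\varepsilon\sqrt\eta}\Big)^m\beta=4\cdot2^{-m}\beta .\end{aligned}$$

By minimality of $f(S)$, we have $\mathbb P_B(F(S\cup B)\ge f(S))\ge\varepsilon/4$. Hence $\mathbb E\min\{1,f(S)\}\le8\beta/\varepsilon$ and $\mathbb Ef(S)\le8\,\mathbb EF(Z)/\varepsilon$. It follows from (7) that

$$\begin{aligned}\mathbb P(\hat S\ne S)&\le\mathbb P(Df(S)>1)+\sum_{m\ge1}p_m\le(8D/\varepsilon+4)\beta,\\ \mathbb E|\hat S\triangle S|&\le D\,\mathbb Ef(S)+\sum_{m\ge1}mp_m\le(8D/\varepsilon+8)\,\mathbb EF(Z).\end{aligned} \tag{16}$$

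*Passing from $F$ to $\Xi_+$*. Regard $\Xi_+$ as a function of $Z$, and put $\omega_+=(\rho+\varepsilon)/(1-\rho-\varepsilon)$. Removing $j$ from $Z$ in the $j$-th term gives $\mathbb EF(Z)=\omega_+\mathbb E\,\Xi_+$.

Moreover, $\Xi_+(Z\setminus\{j\})\le\Xi_+(Z)+1$. The same change of variable therefore gives

$$\beta\le\mathbb P(\Xi_+\ge1)+\mathbb E[F\,\mathbf 1_{\Xi_+<1}]\le\mathbb P(\Xi_+\ge1)+\omega_+\mathbb E[\Xi_+\mathbf 1_{\Xi_+<2}].$$

The right side is at most $(1+2\omega_+)\mathbb E\min(1,\Xi_+)$. Substitution in (16) proves theorem 1. ∎

### 5.2. Proof of theorem 2

In this proof, choose $\eta\in(0,1)$ so small that

$$(1+\eta)^3<(1-\eta)\sqrt{1+\varepsilon/2}. \tag{17}$$

Let $Q$ be the standard Gaussian tail function, and put $p=\min(\varepsilon/2,K\eta\rho/2)$.

*A difficult law*. Declare each index independently *large* with probability $\rho-p$, *small* with probability $p$, and zero otherwise. Draw $\xi_j$ uniformly on $[1,1+\eta]$ for every $j$. A small index has amplitude $\xi_j$. A large index has a centered Gaussian amplitude of variance $v$, conditioned to have magnitude at least one. This law is admissible for large $v$.

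Disclose all the $\xi_j$ and the set $I$ of large indices. As $v\to\infty$ with $A$ fixed, the law of the large amplitudes becomes invariant, in total variation, under bounded shifts. The component of $y$ in the span of their columns then becomes uninformative. It is thus enough to bound the Bayes risks for the observation $\Pi_I^\perp y$. In this problem, each index outside $I$ is small with probability $q=p/(1-\rho+p)<1/3$.

*Hamming risk*. Even if the status of all other indices is disclosed, the error probability at $j\notin I$ is at least

$$q\,Q\big((1+\eta)d_j(I)/2\big)\ge c\,e^{-(1+\varepsilon)d_j(I)^2/8}.$$

The event $j\notin I$ has probability at least $1-\rho$ and is independent of $d_j(I)$. The set $I$ stochastically contains a $(\rho-\varepsilon)$-random set. Summing over $j$ gives the second inequality in (9).

*Selecting columns*. Write $I=Z\cup B_\tau$, where $Z$ is $(\rho-\varepsilon)$-random. Here $B_t$ is the set of indices whose independent rate-one exponential clocks have rung by time $t$, and $\tau>0$ is defined by $(1-\rho+\varepsilon)e^{-\tau}=1-\rho+p$.

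Condition on $Z$, which we may assume omits at least one index. Order the distances $d_j(Z)$, $j\notin Z$, as $d_{(1)}\le d_{(2)}\le\cdots$. Put $\kappa'=(1+\varepsilon/2)/8$, and choose $\ell$ to maximize $\Theta=\ell e^{-\kappa'd_{(\ell)}^2}$. With $a=(1+\varepsilon)/(1+\varepsilon/2)>1$,

$$\Xi_-\le\sum_{i\ge1}(\Theta/i)^a\le C\Theta^a. \tag{18}$$

Let $J$ index the $\ell$ smallest distances, and put $d=\max(1,d_{(\ell)})$. Then $\ell e^{-\kappa'd^2}\ge\Theta/e$.

*Decorrelation*. Let $G(t)$ be the Gram matrix of the vectors $\Pi^\perp_{Z\cup B_t}a_j$, $j\in J$. It decreases in the positive semidefinite order, so its Frobenius norm decreases too.

When the clock of $j\in J$ rings, the trace drops by $\sum_iG_{ij}^2/G_{jj}\ge\sum_iG_{ij}^2/d^2$. Both sides are read as zero if $G_{jj}=0$. The initial trace is at most $\ell d^2$. Therefore

$$\tau\,\mathbb E\|G(\tau)\|_F^2\le\int_0^\tau\mathbb E\|G(t)\|_F^2\,dt\le\ell d^4 .$$

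Join two indices of $J\setminus I$ if $|G_{ij}(\tau)|>\eta d^2$. The expected number of edges is at most $\ell/(\tau\eta^2)$, and the number of vertices is binomial with mean $e^{-\tau}\ell$. By Markov's inequality and Turán's theorem, with probability bounded below there is an independent set $J'$ of size at least $c\ell$. When $\ell\to\infty$, this probability can be made arbitrarily close to one by decreasing $c$.

Disclose the status of every index outside $J'$. For each $j\in J'$, also supply an observation of $(d^2-d_j(I)^2)^{1/2}x_j$ in independent unit Gaussian noise. This can only help the decoder. The extended columns $\bar a_j$ have norm exactly $d$, and their mutual inner products have magnitude at most $\eta d^2$.

Let $\bar n$ be the extended noise, and put $g_j=\langle\bar a_j,\bar n\rangle/d$. By Slepian's lemma [23], the maximum of standard Gaussian variables decreases stochastically when their correlations increase. Thus the maximum of any $h$ of the $g_j$ stochastically dominates

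$$\sqrt\eta\,g_0'+\sqrt{1-\eta}\,\max_{1\le i\le h}g_i', \tag{19}$$

where the $g_i'$ are independent standard Gaussian variables.

*Error probability*. With probability at least $1/2$, at least a third of the indices in $J'$ are zero. This event is independent of the noise. Changing such an index $j$ to small multiplies the posterior probability of the true pattern by

$$\frac q{1-q}\exp\big(\xi_jd\,g_j-\xi_j^2d^2/2\big).$$

This factor exceeds one if $g_j>t:=(1+\eta)d/2+\log(1/q)$. The optimal decoder, which maximizes the posterior, then fails.

By (17), $Q(t/\sqrt{1-\eta})\ge ce^{-\kappa'd^2}$. Hence (19) gives a conditional error probability of at least $c\min(1,\Theta)$. By (18), this is at least a constant times $\min(1,\Xi_-)$. Averaging over $Z$ completes (9).

*Strong converse*. If $\Xi_-\to\infty$ in probability, then so do $\Theta$ and $\ell$, and $\log\ell\ge\kappa'd^2$ with probability tending to one. With probability arbitrarily close to one, $J'$ contains at least $c\ell$ zero indices and $c\ell$ small ones. By (19), there are then, with high probability, a zero index $j$ and a small index $i$ such that

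$$\min(g_j,-g_i)\ge(1-\eta)\sqrt{2\log\ell}\ge(1-\eta)\sqrt{1+\varepsilon/2}\;d/2 .$$

Exchanging them preserves $|S|$ and the prior probability. It raises the log-likelihood by at least

$$d^2\big[(1-\eta)\sqrt{1+\varepsilon/2}-(1+\eta)^3\big]>0 .$$

The optimal decoder therefore fails with probability tending to one, whether or not it knows $|S|$. ∎

### 5.3. Proof of theorem 3

We return to the original scaling. The value in the next lemma is the one suggested by the MANOVA law for random subframes [24], [25]. We need it for all columns simultaneously.

*Lemma 4*. Under (10), if $N/M\to\delta$ and $Z$ is $r$-random with $0<r<\delta$, then in probability

$$\max_{j\notin Z}\Big|\frac{d_j(Z)^2}M-\frac{\delta-r}{1-r}\Big|\to0 .$$

*Proof*. Fix $r'\in(r,\delta)$ and an even integer $q\ge4$ with $\alpha q>2$. Constants here depend on $r'$, $\delta$ and $q$. Let $Z_t$ consist of the first $t\le r'M$ indices in a uniformly random order. On the remaining indices, define

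$$G=A^T\Pi^\perp_{Z_t}A/M,\qquad p_t=\frac{N-t}{M-t},\qquad \Gamma=G-p_t\mathrm I,\qquad \Phi_t=\sum_{i,j}\Gamma_{ij}^q .$$

The matrix $G$ is an orthogonal projection, and $\Phi_0\le M^{2-\alpha q}\to0$. For large $M$, we have $p_t\ge2c_0$ for a constant $c_0>0$. Stop the process if $\Phi_t>c_0^q$. Before that time, all diagonal entries of $G$ are at least $c_0$.

If the next index is $b\notin\{i,j\}$, the entry $\Gamma_{ij}$ changes by

$$z_{ij}^b=-\frac{G_{ib}G_{bj}}{G_{bb}}+\frac{1-p_t}{M-t-1}\mathbf 1_{i=j}.$$

Set $z_{ij}^b=0$ when $b\in\{i,j\}$, so that $\Phi_{t+1}\le\sum_{i,j}(\Gamma_{ij}+z_{ij}^b)^q$. Let $\Lambda$ be diagonal with entries $\Lambda_b=1/G_{bb}-1/p_t$. From $G^2=G$,

$$\sum_bz_{ij}^b=(2-\mathbf 1_{i=j}-1/p_t)\Gamma_{ij}-(G\Lambda G)_{ij}.$$

The row and column sums of $(G_{ib}^2)$ are at most one. Jensen's inequality gives

$$\sum_{i,j}(G\Lambda G)_{ij}^q\le\sum_i\Big(\sum_bG_{ib}^2\Lambda_b^2\Big)^{q/2}\le\sum_b\Lambda_b^q\le C\Phi_t .$$

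Similarly, put $V_{ij}^2=\sum_b(z_{ij}^b)^2$. Then $V_{ij}^2\le C\sum_{b\ne j}G_{ib}^2\Gamma_{bj}^2+C\mathbf 1_{i=j}/M$, and Jensen's inequality gives $\sum_{i,j}V_{ij}^q\le C(\Phi_t+1/M)$.

Now use $(a+z)^q\le a^q+qa^{q-1}z+C(a^{q-2}z^2+z^q)$ and $\sum_b(z_{ij}^b)^q\le V_{ij}^q$. Averaging over $b$ and applying Hölder's inequality yields

$$\mathbb E[\Phi_{t+1}\mid Z_t]\le\Phi_t+\frac CM\Big(\Phi_t+\frac1M\Big).$$

The stopped process $(1+C/M)^{-t}(\Phi_t+1/M)$ is thus a non-negative supermartingale with initial value $o(1)$. The maximal inequality gives $\max_t\Phi_t\to0$ in probability. Finally, $G_{jj}=d_j(Z_t)^2/M$, and $Z$ has the law of $Z_t$ at an independent binomial time $t=(r+o(1))M$. ∎

Suppose that $\delta>\delta^*$. For small $\varepsilon$ and $r=\rho+\varepsilon$, we have $r<\delta$ and $(1-\varepsilon)g(\delta-r)/(1-r)>8$. Lemma 4 gives $\Xi_+\to0$ in probability, and theorem 1 applies.

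Suppose instead that $\delta<\delta^*$ and $g<\infty$. For small $\varepsilon$ and $r=\min(\rho,\delta)-\varepsilon$, we have $(1+\varepsilon)g(\delta-r)/(1-r)<8$. Lemma 4 and the monotonicity of the distances give $\Xi_-\to\infty$ in probability, and theorem 2 applies. ∎

## 6. Examples

*Spikes and Hadamard vectors*: Let $A=[\sqrt N\,\mathrm I_N\ \ \mathsf H]$, where $\mathsf H$ is a Hadamard matrix. It satisfies (10), as do suitably scaled real equiangular tight frames with $N/M$ bounded below. At fixed $x_{\min}/\sigma$, we have $g=\infty$ and $\delta^*=\rho$. Thus an admissible signal with a uniformly random support of size $k\le(1-\varepsilon)N$ is recovered exactly with high probability. A measurement ratio close to one, sought in [1] for Gaussian matrices, is attained for these signals by explicit matrices.

*A difference filter*: Let $a_j=e_j-e_{j+1}\in\mathbb R^{M+1}$, where the $e_j$ are the standard basis vectors. This matrix is coherent, and its random submatrices are increasingly ill-conditioned.

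View the columns as the edges of a path. If $j\notin Z$ joins components of $Z$ with $s$ and $t$ vertices, then $d_j(Z)^2=1/s+1/t\ge4/(s+t)$. This configuration has probability at most $\rho^{s+t-2}$. As $\gamma\to\infty$,

$$\mathbb E\,\Xi(\rho,\gamma)\le M\sum_{h\ge2}h\rho^{h-2}e^{-\gamma/(2h)}=M\exp\Big(-(1+o(1))\sqrt{2\gamma\log(1/\rho)}\Big).$$

In the other direction, take $s=t=\lfloor\log M/(4\log(1/\rho))\rfloor$. Counting in disjoint windows shows that, with high probability, at least $M^{1/2-o(1)}$ indices have this configuration. Each contributes $e^{-\gamma/(4s)}$ to $\Xi$. Theorems 1 and 2 therefore give the sharp threshold

$$\gamma^*=\frac{\log^2M}{2\log(1/\rho)} . \tag{20}$$

That is, $P_e^*\to0$ if $\liminf\gamma/\gamma^*>1$, and $P_e^*\to1$ if $\limsup\gamma/\gamma^*<1$. The threshold is set by clusters of half the maximal length. Neither the typical distance nor the smallest distance gives it, so the full sum (3) is needed.

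## 7. Conclusion

For random supports of linear size and admissible amplitudes, the sum (3) characterizes both minimax error metrics for every sensing matrix, up to constants and an arbitrarily small change of parameters. Finding a recovery threshold is thereby reduced to estimating the distances of single columns from random spans.

The decoder takes exponential time, and the constants grow very rapidly as $\varepsilon$ or $\rho$ decreases. The results therefore identify thresholds and exponents, but do not give practical numerical bounds. Sublinear sparsity, discrete amplitudes with a fully deterministic matrix, and efficient decoding are not covered.
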